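# The Optimal Constant for Resource Allocation with One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An arm has an unknown threshold. It is certain to succeed when it receives at least that much resource, and it may fail otherwise. For one arm, Dagan and Crammer proved an expected regret bound of $4(\ln n+1)$. They noted that the bound survives adversarial behaviour below the threshold if failures are frequent enough, and suggested that a similar extension exists for many arms.

We show that with no assumption below the threshold, the minimax regret is $\ln n+O(1)$. One algorithm has regret at most $\ln n+1$ on every run, and no randomized algorithm can guarantee expected regret below $\ln n-5$. Under the frequency assumption, the constant $1$ remains optimal at confidence $1-1/n$, and it cannot be lowered below $0.72$ in expectation. For $K$ such arms sharing a budget with a small slack $s$, the minimax expected regret over a long horizon lies between $(K-4K^{2/3})\ln(1/s)$ and $K\ln(1/s)$. Our upper bounds come from a logarithmic barrier. It also gives logarithmic regret with no dependence on gaps for the full multi-arm problem, provided the budget need only hold in expectation.

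## 1 Introduction

A learner repeatedly hands out a resource to $K$ arms and sees which of them succeed. Each arm has a hidden threshold above which it never fails. Giving less risks a failure, and giving more wastes resource. The feedback is one-sided: a failure proves that the allocation was too small, whereas a success proves nothing.

Formally, arm $k$ has a threshold $\nu_k$. On iteration $t\le n$ it receives $M_{k,t}\ge0$ and returns $X_{k,t}\in\{0,1\}$. Lattimore et al. (2014) introduced the problem for *linear* arms, which succeed with probability $\min\{1,M_{k,t}/\nu_k\}$, and proved a regret bound of $O(\log^2n)$. Dagan and Crammer (2018) reduced this to the optimal order $O(\log n)$. At the core of their method is a single-arm rule with expected regret at most $4(\ln n+1)$. Their Remark 1 points out that this bound needs only two properties of an arm with threshold $\nu\le 1$:

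- **(R1)** If $M_t\ge\nu$, then $X_t=1$.
- **(R2)** If $M_t<\nu$, then $X_t=0$ with probability at least $\nu-M_t$, given $M_t$ and the history.

Otherwise the arm may react arbitrarily to the current and past allocations. We call an arm *one-sided* if it satisfies (R1), and *regular* if it satisfies both. Dagan and Crammer end their paper by suggesting that the multi-arm algorithm can also be adapted to non-linear arms.

This paper determines how far these guarantees can be pushed. The constant $4$ can be replaced by $1$, the bound can be made to hold on every run, and (R2) can be dropped. The resulting bound is optimal up to an additive constant. The table lists all the results. Every upper bound holds for one-sided arms, and $O(1)$ hides terms that do not depend on $n$.

| Problem | Arms in the lower bound | Lower bound | Upper bound |
|---|---|---|---|
| One arm, expected regret | one-sided | $\ln n-5$ | $\ln n+1$ |
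| One arm, confidence $1-1/n$ | regular | $(1-o(1))\ln n$ | $\ln n+1$ |
| One arm, expected regret | regular | $0.72\ln n-O(1)$ | $\ln n+1$ |
| $K$ arms, budget with small slack $s$ | regular | $(K-4K^{2/3})\ln(1/s)$ | $K\ln(1/s)$ |
| $K$ arms, convex cost | one-sided | $K\ln n-5K$ | $K\ln n+O(1)$ |
| $K$ arms, budget in expectation | one-sided | $(K-1)\ln n-O(1)$ | $eK\ln n+O(1)$ |

To our knowledge, the constant $4$ had not been improved, and no lower bound with a sharp constant was known in these models. The lower bound of Dagan and Crammer concerns linear arms, and has the constant $1/32$ for each fully served arm.

An arm that always fails below its threshold parallels posted pricing with a fixed valuation, where the regret is $\Theta(\log\log n)$ (Kleinberg and Leighton, 2003). Verma et al. (2021) study arms that fail with a fixed unknown probability below the threshold, and Montanari et al. (2026) study a parametric threshold model. Bachoc et al. (2025) treat known success curves with unknown rewards. Their Theorem 5 shows that two unknown step curves which exactly fill the budget force linear regret. Theorem 4 below quantifies what happens as that case is approached.

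## 2 Single Arm Problem

Here there is one arm, with $0\le\nu\le1$, and the learner pays for the resource. The reward on iteration $t$ is $X_t-M_t$. Allocating $\nu$ earns $1-\nu$, so the regret is
$$R^{(n)}=\sum_{t=1}^n R_t,\qquad R_t=1-X_t+M_t-\nu .$$
For a regular arm, $\nu$ is the best allocation. For a one-sided arm, it is the allocation that is guaranteed to succeed. The threshold is fixed before the first iteration. The arm sees the allocations but not the learner's coins.

> **Figure 1: Single-arm algorithm.** Set $\underline\nu_0=0$. On iteration $t$, allocate $M_t=\underline\nu_{t-1}+1/t$. Set $\underline\nu_t=M_t$ if the arm fails, and $\underline\nu_t=\underline\nu_{t-1}$ if it succeeds.

This is the rule of Dagan and Crammer with the step $2/t$ replaced by $1/t$. They analyse a step $c/t$ by bounding the waste and the failures separately. That gives $\frac{c^2}{c-1}(\ln n+1)$, which diverges as $c\to1$. If the two parts are kept together, their telescoping argument becomes an identity at $c=1$. Write $H(n)=\sum_{t\le n}1/t$.

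**Theorem 1.** *Against any one-sided arm, every run of the algorithm of Fig. 1 satisfies*
$$R^{(n)}=H(n)-n(\nu-\underline\nu_n)\le \ln n+1 .$$

*Proof.* Since $\underline\nu_t-\underline\nu_{t-1}=(1-X_t)/t$, we have
$$t\underline\nu_t-(t-1)\underline\nu_{t-1}=\underline\nu_{t-1}+1-X_t=M_t+1-X_t-1/t .$$
Sum over $t$, and note that $\underline\nu_n\le\nu$ by (R1). ∎

Next we show that little is gained by randomizing, by knowing $n$, or by asking only for a bound in expectation. The main case is $\lambda=1$.

**Theorem 2.** *For every $n$ and $0<\lambda\le1$ there is a distribution over one-sided arms with $\nu\le\lambda$ under which every algorithm satisfies*
$$\mathbb E R^{(n)}\ge\ln(\lambda n)-5 .$$

The proof is in App. A. The idea is to build the threshold from a sequence of shrinking steps, each present with a small probability. We arrange that the expected sum of all remaining steps is slightly less than the next step. A learner who allocates beyond that step overpays on average and learns nothing. A learner who does not is told whether the step is present, by a failure. The probability of this failure is about the relative decrease in the step size. So each factor $e$ of accuracy costs one failure.

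These arms violate (R2). For regular arms we prove the following in App. B.

**Theorem 3.**

1. *Fix $0<c<1$. For all large $n$ there is a distribution over regular arms under which every algorithm satisfies $\Pr[R^{(n)}\ge c\ln n]>1/n$.*
2. *There is a distribution over regular arms under which every algorithm satisfies $\mathbb E R^{(n)}\ge\frac12\log_2(1+n\ln2)$ for all $n$.*

**Remark 1.** Among bounds that hold with probability one, Theorem 1 is optimal up to an additive constant even for linear arms. This is shown at the end of App. A.

## 3 Multi-Arm Problem

There are now $K$ arms with $\nu_1\le\dots\le\nu_K$, in an order unknown to the learner, and a budget $\sum_kM_{k,t}\le1$. The benchmark of Lattimore et al. (2014) is
$$\mathrm{OPT}(\nu)=\max\Big\{\sum_ky_k:\ y\in[0,1]^K,\ \sum_ky_k\nu_k\le1\Big\}.$$
It fully serves the cheapest arms and gives what remains to the next one. The regret is
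$$R^{(n)}=n\,\mathrm{OPT}(\nu)-\sum_{t,k}X_{k,t}.$$
In our upper bounds, each arm may react to the history and the current allocations of all arms. In our lower bounds, each arm looks only at its own allocations.

**Our Contribution:** We begin with the case $\sum_k\nu_k\le1$. Here the benchmark can be attained for all one-sided arms, and the regret is the number of failures. The regret is governed by the slack in the budget.

**Theorem 4.** *Fix $K$ and $0<s<1$, and consider arms with $\sum_k\nu_k\le1-s$.*

1. *There is an algorithm, which knows neither $n$ nor $s$, such that $R^{(n)}\le K\ln(1/s)$ on every run against one-sided arms.*
2. *If $s$ is small enough in terms of $K$, and $n\ge1/s$, there is a distribution over regular arms under which every algorithm satisfies*
$$\mathbb E R^{(n)}\ge(K-4K^{2/3})\ln(1/s).$$

Thus, as $K$ grows, the constant $1$ per arm is optimal in expectation even under both (R1) and (R2).

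The single-arm problem charges a linear price for the resource, and Theorem 4 imposes a budget. Both are convex costs, and one algorithm handles all such costs. Let $f_t$ be the number of failures on iteration $t$. Inequalities between vectors are coordinatewise.

**Theorem 5.** *Let $c:[0,\infty)^K\to\mathbb R\cup\{\infty\}$ be convex and lower semicontinuous, with bounded sublevel sets. Let $v>\nu$ satisfy $c(v)<\infty$. Against one-sided arms, every run of the algorithm of Fig. 2 satisfies*
$$\sum_{t=1}^n\big(c(M_t)+f_t\big)\le n\,c(v)+\sum_{k=1}^K\ln\frac{M_{k,1}}{v_k-\nu_k}.$$

If $c(\nu)$ is finite, we may replace $v$ by $\nu+(v-\nu)/n$. Convexity then bounds the left side by $n\,c(\nu)+K\ln n+O(1)$. For $c(x)=\sum_kx_k$, the excess over $n\,c(\nu)$ is at most $K(\ln n+1)$. Taking $K$ independent arms from Theorem 2 shows that no algorithm can guarantee less than $K(\ln n-5)$ for this cost.

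Lastly, we allow $\sum_k\nu_k>1$. A non-linear arm may return nothing for a partial allocation, so even a learner who knows $\nu$ may be unable to attain $\mathrm{OPT}(\nu)$. The benchmark becomes attainable if the budget is relaxed to
$$\mathbb E\Big[\sum_kM_{k,t}\ \Big|\ \text{the first }t-1\text{ iterations}\Big]\le1. \tag{1}$$
A realized allocation may now exceed $1$.

**Theorem 6.** *The algorithm of Fig. 3 satisfies (1). Against one-sided arms with any finite thresholds, it has*
$$\mathbb E R^{(n)}\le eK\ln n+3K+\sum_{k=1}^K\ln(1+2K\nu_k).$$
*Conversely, for every $n$ and every algorithm satisfying (1), there are one-sided arms with thresholds in $[0,1]$ on which $\mathbb E R^{(n)}\ge(K-1)(\ln(n/K)-5)$.*

The upper bound does not involve the gaps between thresholds. Under the strict budget, no polylogarithmic bound of this kind is possible, even for linear arms (Lattimore et al., 2014).

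## 4 Algorithm

The allocation $\underline\nu_{t-1}+1/t$ of Fig. 1 minimizes $tx-\ln(x-\underline\nu_{t-1})$. This suggests the following general rule.

> **Figure 2: Algorithm for a convex cost.** Set $\underline\nu_0=0$. On iteration $t$, allocate
> $$M_t=\arg\min_{x>\underline\nu_{t-1}}\Big[t\,c(x)-\sum_k\ln(x_k-\underline\nu_{k,t-1})\Big].$$
> Set $\underline\nu_{k,t}=M_{k,t}$ for every arm that fails, and keep the other lower bounds.

The minimum value serves as a potential. Each iteration raises it by at least the cost paid, and each failure raises it by at least $1$. The first fact is the "be the leader" argument of Kalai and Vempala (2005). The second is in the spirit of analytic-centre cutting-plane methods (Goffin et al., 1996).

For Theorem 4, let $c$ be $0$ on $\{\sum_kx_k\le1\}$ and $\infty$ elsewhere. The rule then splits the unclaimed budget evenly:
$$M_{k,t}=\underline\nu_{k,t-1}+\frac1K\Big(1-\sum_i\underline\nu_{i,t-1}\Big).$$

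For Theorem 6, the learner must also decide which arms to serve. Let $y_k$ be the probability of serving arm $k$, and let $z_k$ be its expected allocation. Given lower bounds $b$, define
$$D(b)=\Big\{(y,z):\ 0<y_k\le1\text{ and }z_k>y_kb_k\text{ for all }k,\ \ \sum_kz_k\le1\Big\},$$
$$G_t(y,z;b)=t\sum_ky_k+\sum_k\big[(e-1)\ln(z_k-y_kb_k)+\ln y_k\big].$$

> **Figure 3: Algorithm for a budget in expectation.** Set $\underline\nu_0=0$. On iteration $t$, let $(y_t,z_t)$ maximize $G_t(\cdot,\cdot;\underline\nu_{t-1})$ over $D(\underline\nu_{t-1})$. With probability $y_{k,t}$, serve arm $k$ with $M_{k,t}=z_{k,t}/y_{k,t}$. Otherwise give it nothing. Set $\underline\nu_{k,t}=M_{k,t}$ for every served arm that fails, and keep the other lower bounds.

After a failure, the maximizer can shift weight to a nearly tied arm, which reduces the change in the potential. The term $\ln y_k$ limits this shift. This is the source of the factor $e$.

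## 5 Proof Outline of the Lower Bounds

Our distributions over arms do not depend on the algorithm. In Theorems 2–4 we may therefore fix the learner's coins and assume that it is deterministic.

**Ladders.** A *ladder* is an arm specified by finitely many *rungs*, indexed by consecutive integers $j$. Rung $j$ has a height $h_j>0$ and a hidden bit $F_j$. The threshold is
$$\nu=\sum_jF_jh_j.$$
The rungs are *spent* in order. The *floor* $L_t$ is the sum of $F_ih_i$ over the rungs spent before iteration $t$. If $j$ is the first unspent rung, the arm responds as follows.

- **Case A:** $M_t<L_t$. The arm fails.
- **Case B:** $L_t\le M_t<L_t+h_j$. The arm fails if and only if $F_j=1$, and rung $j$ is spent.
- **Case C:** $M_t\ge L_t+h_j$. The arm succeeds.

Once all rungs are spent, $L_t=\nu$ and we read $h_j$ as $0$. A ladder fails only when $M_t<\nu$, so it is one-sided. The run so far depends only on the spent bits. Hence, if the bits are independent, the unspent bits retain their original law. Theorem 2 follows by computing the conditional regret in each case.

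**The regular version.** To satisfy (R2), we turn each success into an *extra failure* with probability $(\nu-M_t)_+$, leaving the rule for spending rungs unchanged. The run agrees with the original run until the first extra failure. A ladder succeeds only when $M_t\ge L_t$, so
$$\Pr[\text{extra failure on iteration }t\mid\text{the bits and the past}]\le\nu-L_t. \tag{2}$$

**Deadlines.** A learner could wait in Case C until extra failures reveal the threshold. We limit this by adding deadlines. For a horizon $n$ and a first index $j_0$, take the rungs $j_0\le j\le J=\lfloor\sqrt n\rfloor-1$, and put
$$h_j=\frac1{j(j+1)},\qquad p_j=1-\frac{h_{j+1}}{h_j}=\frac2{j+2},\qquad P=\sum_{j=j_0}^Jp_j=2\ln\frac J{j_0}+O(1).$$
If rung $j$ is still unspent at the end of iteration $j(j+1)$, it is spent then, with no effect on that iteration's outcome. We say that it *expires*. All rungs are spent by iteration $n$.

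Let $T_j$ be the iteration on which rung $j$ is spent, and let $\zeta_j=h_jT_j\in(0,1]$. An expired rung has $\zeta_j=1$. Define $u_t=L_t$ if a rung is spent on iteration $t$, and $u_t=L_t+h_j$ otherwise, where $j$ is the first unspent rung. Outside Case A we have $u_t\le M_t$.

**Lemma 1.** *For all bits and all real allocations, a ladder with deadlines satisfies*
$$\sum_{t=1}^n(\nu-L_t)=\sum_jF_j\zeta_j,\qquad\quad\sum_{t=1}^n(u_t-\nu)\ge\sum_j(p_j-F_j)\zeta_j-\frac1{j_0}.$$

*Proof.* The term $F_jh_j$ appears in $\nu-L_t$ exactly when $t\le T_j$. This proves the equality. With $T_{j_0-1}=0$, summation by parts gives
$$\sum_t(u_t-L_t)=\sum_jh_j(T_j-T_{j-1}-1)\ge\sum_jT_j(h_j-h_{j+1})-\sum_jh_j\ge\sum_jp_j\zeta_j-\frac1{j_0}.$$
Subtracting the equality proves the inequality. ∎

For Theorem 3(1), the bits have means $p_j$. We restrict to runs on which every expired bit is zero and no extra failure occurs. With probability about $e^{-P}$, the run is of this kind and its regret is at least about $P$.

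For Theorem 4(2), we take $K$ ladders whose bits have slightly smaller means, so that letting rungs expire wastes resource on average. We shrink the ladders until extra failures are negligible. We then shift them by a common offset so that the thresholds almost fill the budget, which leaves the learner nothing to waste. The offset depends on the hidden bits, but it has at most $1/s$ possible values. A union bound over these values costs $O(K^{2/3})\ln(1/s)$ failures.

## 6 Summary

For one-sided arms, the minimax regret of the single-arm problem is $\ln n+O(1)$. The constant $1$ per arm extends to all convex costs. It remains optimal for regular arms in two senses: at confidence $1-1/n$ for one arm, and in expectation for many arms sharing a tight budget.

Two constants are not determined here. For the expected regret on one regular arm, the constant lies between $1/(2\ln2)\approx0.72$ and $1$. Under the budget (1), the coefficient of $\ln n$ lies between $K-1$ and $eK$. Our lower bounds on expected regret use non-linear arms, so they leave room for smaller constants on linear arms.

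## References

F. Bachoc, N. Cesa-Bianchi, T. Cesari, and R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844, 2025.

Y. Dagan and K. Crammer. A better resource allocation algorithm with semi-bandit feedback. In *ALT*, PMLR 83:268–320, 2018.

J.-L. Goffin, Z.-Q. Luo, and Y. Ye. Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization*, 6(3), 1996.

H.-K. Hwang and T.-H. Tsai. Quickselect and the Dickman function. *Combinatorics, Probability and Computing*, 11(4), 2002.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. In *FOCS*, 2003.

T. Lattimore, K. Crammer, and C. Szepesvári. Optimal resource allocation with semi-bandit feedback. In *UAI*, 2014.

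G. Montanari, C. Fiegel, C. Pla, A. Saha, and V. Perchet. Learning to allocate resources with censored feedback. arXiv:2602.06565, 2026.

A. Verma, M. K. Hanawal, A. Rajkumar, and R. Sankaran. Censored semi-bandits for resource allocation. arXiv:2104.05781, 2021.

## A Proof of Theorem 2

If $\lambda n<e^5$, take $\nu=0$, for which the regret is nonnegative. Otherwise let $m=\lfloor\sqrt{\lambda n}\rfloor\ge12$. Use a ladder without deadlines, with rungs $1\le j\le m-2$ and independent bits, where
$$h_j=\frac\lambda{j(j+1)},\qquad q_j=\Pr[F_j=1]=\frac2{j+2}-\frac1m .$$
Then $\nu\le\sum_jh_j\le\lambda$. Sums of this kind are discrete analogues of the Dickman distribution (see Hwang and Tsai, 2002), which guided the choice. No property of that distribution is needed below.

Since $q_jh_j=(h_j-h_{j+1})-\frac\lambda m\big(\frac1j-\frac1{j+1}\big)$ and $h_{m-1}=\frac{\lambda}{(m-1)m}$, the expected remaining height telescopes:
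$$\varepsilon_j:=\sum_{i=j}^{m-2}q_ih_i=h_j-\frac\lambda{jm}.$$

Let $r_t$ be the expectation of $R_t$ given the first $t-1$ iterations. If $j$ is the first unspent rung, the conditional mean of $\nu$ is $L_t+\varepsilon_j$. We obtain the following bounds.

- In Case A, $r_t\ge1-L_t-\varepsilon_j\ge h_j-\varepsilon_j=\lambda/(jm)$, because $L_t+h_j\le1$.
- In Case B, $r_t\ge q_j-\varepsilon_j\ge q_j-h_j$.
- In Case C, $r_t\ge h_j-\varepsilon_j=\lambda/(jm)$.
- After all rungs are spent, $r_t\ge0$.

Fix a run, and let $\tau-1$ be the number of rungs spent. The iterations of Case B contribute at least
$$\sum_{j<\tau}\Big(\frac2{j+2}-\frac1m-h_j\Big)\ge2\ln\frac{\tau+2}3-2 .$$
If $\tau=m-1$, this is already at least $2\ln\frac{m-1}3-2$, and the other iterations contribute nonnegative amounts.

If $\tau<m-1$, the ladder is never exhausted. There are at least $n-m$ iterations of Cases A and C, and each contributes at least $\lambda/(\tau m)$. Since $\lambda(n-m)\ge m^2-m$, their total is at least
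$$\frac{m-1}\tau\ge2\ln\frac{m-1}\tau .$$

In both cases $\sum_tr_t\ge2\ln\frac{m-1}3-2$. Finally, $m-1\ge\frac{11}{13}(m+1)\ge\frac{11}{13}\sqrt{\lambda n}$, so
$$\mathbb ER^{(n)}=\mathbb E\sum_tr_t\ge\ln(\lambda n)-2\ln\frac{39}{11}-2\ge\ln(\lambda n)-5 .\qquad∎$$

To obtain Remark 1, take $\lambda=1$ and $n\ge e^5$, and add $1/m$ to the floor and to the threshold. The inequality $L_t+h_j\le1$ still holds, so the proof is unchanged. The ladder now succeeds only when $M_t>0$ and fails only when $M_t<\nu$. Each of its runs therefore has positive probability under the linear arm with the same threshold. Hence every algorithm has $R^{(n)}\ge\ln n-5$ with positive probability on some linear arm.

## B Proof of Theorem 3

### B.1 The bound at confidence $1-1/n$

Fix $b$ with $c<b<1$. Take the ladder with deadlines, with $j_0=\lceil n^{(1-b)/2}\rceil$, so that $P=b\ln n+O(1)$. Let the bits be independent with means $p_j$. The arm is the regular version of this ladder.

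First consider the run against the ladder itself. Let $S$ be the set of rungs that do not expire. Both $\zeta_j$ and the event $j\in S$ are determined by the bits before $j$.

Define a second law $Q$ on the bits by drawing them in order. If $j\in S$, draw $F_j$ with mean $p_j$. Otherwise set $F_j=0$. Every bit vector $\phi$ in the support of $Q$ satisfies
$$\Pr[F=\phi]=Q(\phi)\prod_{j\notin S}(1-p_j). \tag{3}$$

We bound the regret for such a vector. In Case A, $1-X_t+M_t\ge1\ge u_t$. In the other cases $M_t\ge u_t$, and Case B contributes $\sum_{j\in S}F_j$ failures. Expired rungs have $F_j=0$ and $\zeta_j=1$. Lemma 1 therefore gives
$$R^{(n)}\ge\sum_{j\in S}F_j+\sum_j(p_j-F_j)\zeta_j-1=P-1+\sum_{j\in S}(F_j-p_j)(1-\zeta_j).$$

Under $Q$, each of
$$\sum_{j\in S}(F_j-p_j)(1-\zeta_j)\qquad\text{and}\qquad\sum_{j\in S}(F_j-p_j)$$
is a sum of martingale differences with variance at most $P$. Call $\phi$ *good* if it lies in the support of $Q$ and both sums have absolute value at most $2\sqrt P$. By Chebyshev's inequality, the good vectors have $Q$-probability at least $1/2$. For large $n$, each of them gives
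$$R^{(n)}\ge P-2\sqrt P-1\ge c\ln n .$$

Now pass to the regular version. All the numbers $p_j$ and $\nu-L_t$ are at most $2/j_0=o(1)$. Fix a good $\phi$. By (2), (3) and Lemma 1, the probability that $F=\phi$ and no extra failure occurs is at least
$$Q(\phi)\exp\Big(-(1+o(1))\Big[\sum_{j\notin S}p_j+\sum_{j\in S}F_j\zeta_j\Big]\Big)\ge Q(\phi)\,e^{-(1+o(1))(P+2\sqrt P)}.$$
Summing over the good vectors gives $\Pr[R^{(n)}\ge c\ln n]\ge\frac12n^{-b-o(1)}$. This exceeds $1/n$ for large $n$, uniformly over algorithms. ∎

### B.2 The bound in expectation

Draw $\nu$ uniformly from $[0,1]$. The arm keeps an interval $[a_t,a_t+w_t]$ containing $\nu$, initially $[0,1]$. It fails if $M_t<a_t$, and it succeeds if $M_t\ge a_t+w_t$. Otherwise it tosses a coin that shows heads with probability $w_t$.

- On tails, it succeeds.
- On heads, it fails if and only if $M_t<\nu$. It then cuts the interval at $M_t$ and keeps the part containing $\nu$.

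The arm is regular, since $w_t\ge\nu-M_t$ whenever $M_t\ge a_t$.

Given all past coins and intervals, $\nu$ is uniform on the current interval. For $M_t$ inside the interval, the conditional regret is
$$w_t\cdot\frac{a_t+w_t-M_t}{w_t}+M_t-\Big(a_t+\frac{w_t}2\Big)=\frac{w_t}2 .$$
For $M_t$ outside the interval it is at least $w_t/2$, using $a_t+w_t\le1$. Hence $\mathbb ER^{(n)}\ge V_n/2$, where $V_t=\sum_{i\le t}\mathbb Ew_i$.

A cut raises $\log_2(1/w_t)$ by a binary entropy in expectation, which is at most $1$. A cut occurs with conditional probability at most $w_t$. Thus $\mathbb E\log_2(1/w_{t+1})\le V_t$, and Jensen's inequality gives $\mathbb Ew_{t+1}\ge2^{-V_t}$. Therefore
$$2^{V_{t+1}}\ge2^{V_t}\big(1+\ln2\cdot\mathbb Ew_{t+1}\big)\ge2^{V_t}+\ln2 .$$
Since $V_0=0$, we conclude that $V_n\ge\log_2(1+n\ln2)$. ∎

## C Proof of Theorem 4

For the upper bound, apply Theorem 5 to the budget cost of Sec. 4. Here $M_{k,1}=1/K$. The choice $v_k=\nu_k+s/K$ has $c(v)=0$, and gives $\sum_tf_t\le K\ln(1/s)$.

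For the lower bound we may assume $K>64$, since otherwise it is trivial. Asymptotic notation refers to $s\to0$ with $K$ fixed, and is uniform over algorithms.

### C.1 The arms

Put
$$\Lambda=\ln(1/s),\quad\lambda=\Lambda^{-2},\quad N=\lfloor\lambda/s\rfloor,\quad j_0=\lceil K\Lambda\rceil,\quad\epsilon=K^{-1/3}.$$
Take $K$ ladders with deadlines, each with horizon $N$ and first index $j_0$. Then $N\le n$ and $P=(1-o(1))\Lambda$. Let the bits $F_{k,j}$ be independent with means $(1-\epsilon)p_j$, and write
$$Y_k=\sum_jF_{k,j}h_j\le1/j_0.$$

Given an offset $a>0$, arm $k$ responds to $M_{k,t}$ as ladder $k$ responds to $(M_{k,t}-a)/\lambda$. This is a one-sided arm with threshold $\nu_k=a+\lambda Y_k$.

Let $a^*$ be the largest multiple of $s/K$ with $Ka^*+\lambda\sum_kY_k\le1-s$. For small $s$ it is positive, so it belongs to the set $\mathcal A$ of multiples of $s/K$ in $(0,1/K)$. Note that $|\mathcal A|\le1/s$. With the offset $a^*$,
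$$1-2s<\sum_k\nu_k\le1-s .$$
Our distribution consists of the regular versions of these arms. We first ignore the extra failures.

### C.2 A fixed offset

Fix $a\in\mathcal A$, independently of the bits. Run the algorithm against the arms with offset $a$, whether or not their thresholds fit in the budget. Let $f$ be the number of failures in the first $N$ iterations. Put $x=(K-\frac72K^{2/3})\Lambda$, and define the event
$$B_a=\Big\{Ka+\lambda\sum_kY_k>1-2s\ \text{ and }\ f\le x\Big\}.$$

**Lemma 2.** *Uniformly over $a\in\mathcal A$, we have $\Pr[B_a]\le s^{9/8-o(1)}$.*

*Proof.* Suppose that $B_a$ occurs. On an iteration where no arm is in Case A, the budget gives
$$\sum_k(u_{k,t}-Y_k)\le\frac1\lambda\sum_k(M_{k,t}-\nu_k)\le\frac{2s}\lambda .$$
Every other iteration contains a failure, so there are at most $K\Lambda$ of them. On each, the same sum is at most $Kh_{j_0}\le K/j_0^2$. The total over $N$ iterations is thus at most $2+K^2\Lambda/j_0^2\le3$. By Lemma 1,
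$$\sum_{k,j}(p_j-F_{k,j})\zeta_{k,j}\le3+K/j_0\le4. \tag{4}$$
A rung with $F_{k,j}=1$ and $\zeta_{k,j}<1$ is spent in Case B and causes a failure. Hence
$$\sum_{k,j}F_{k,j}(1-\zeta_{k,j})\le x. \tag{5}$$

Let $\beta=\epsilon^2/2$ and $\gamma=-\ln(1-\epsilon)$, and define
$$W=\prod_{k,j}\exp\big(\gamma(F_{k,j}-p_j)\zeta_{k,j}-\beta F_{k,j}(1-\zeta_{k,j})\big).$$
By (4) and (5), $W\ge e^{-4\gamma-\beta x}$ on $B_a$.

To bound $\mathbb EW$, expose the bits in the order in which their rungs are spent, breaking ties by the arm index. The bits exposed so far determine the next rung $(k,j)$ and its value $\zeta=\zeta_{k,j}$. Using $1+y\le e^y$, the conditional mean of its factor is at most $\exp(p_jg(\zeta))$, where
$$g(\zeta)=-\gamma\zeta+(1-\epsilon)\big(e^{\gamma\zeta-\beta(1-\zeta)}-1\big).$$
The function $g$ is convex, and its endpoint values satisfy
$$g(0)\le-(1-\epsilon)\beta(1-\beta/2),\qquad g(1)=\epsilon-\gamma\le-\beta .$$
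Since $\beta/2\le\epsilon/4$, we get $g\le-\beta(1-\frac54\epsilon)$ on $[0,1]$. Every rung is spent exactly once, so
$$\mathbb EW\le\exp\big(-\beta(K-\tfrac54K^{2/3})P\big).$$
Finally, $\beta=\frac12K^{-2/3}$ and $P=(1-o(1))\Lambda$. Markov's inequality gives
$$\Pr[B_a]\le\exp\big(4\gamma+\beta x-\beta(K-\tfrac54K^{2/3})P\big)=\exp\big(-(\tfrac98-o(1))\Lambda\big).\qquad∎$$

### C.3 Concluding the proof

If the run with offset $a^*$ has at most $x$ failures in its first $N$ iterations, then $B_a$ occurs for some $a\in\mathcal A$. By Lemma 2, this has probability at most $s^{1/8-o(1)}=o(1)$.

Now restore the extra failures. Apply (2), rescaled by $\lambda$, together with Lemma 1. Given the bits, the probability of any extra failure in $N$ iterations is at most
$$\lambda\sum_{k,t}(Y_k-L_{k,t})=\lambda\sum_{k,j}F_{k,j}\zeta_{k,j}\le\lambda\sum_{k,j}F_{k,j}.$$
The mean of the right side is at most $\lambda KP=o(1)$. So the regular arms cause more than $x$ failures with probability $1-o(1)$. For small $s$ this gives
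$$\mathbb ER^{(n)}\ge(1-o(1))x\ge(K-4K^{2/3})\Lambda.\qquad∎$$

## D Proof of Theorem 5

For $t\ge1$ and $0\le b\le\nu$, define
$$\Psi_t(b)=\min_{x>b}\Big[t\,c(x)-\sum_k\ln(x_k-b_k)\Big].$$
The objective is finite at $v$, lower semicontinuous and strictly convex. A closed convex function with bounded sublevel sets is bounded below and grows at least linearly. So the objective tends to infinity both at the boundary of $\{x>b\}$ and at infinity. The minimum is therefore attained at a unique point.

Fix $t$, and write $b=\underline\nu_{t-1}$, $b'=\underline\nu_t$ and $d=M_t-b$. Optimality of $M_t$ and convexity of $c$ give, for every $x>b$,
$$t\,c(x)\ge t\,c(M_t)+\sum_k\frac{x_k-M_{k,t}}{d_k}.$$
For $x>b'$, the inequality $\ln y\le y-1$ gives
$$-\ln(x_k-b'_k)\ge-\ln d_k+1-\frac{x_k-b'_k}{d_k}.$$
Add these inequalities and minimize over $x>b'$. The ratio $(b'_k-b_k)/d_k$ equals $1$ if arm $k$ failed and $0$ otherwise, so
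$$\Psi_t(b')\ge\Psi_t(b)+\sum_k\frac{b'_k-b_k}{d_k}=\Psi_t(b)+f_t .$$

For $t\ge2$, evaluating the objective of $\Psi_{t-1}(b)$ at $M_t$ shows that $\Psi_t(b)\ge\Psi_{t-1}(b)+c(M_t)$. Also $\Psi_1(0)=c(M_1)-\sum_k\ln M_{k,1}$. Summing over $t$ and using $\underline\nu_n\le\nu$, we obtain
$$\sum_{t=1}^n\big(c(M_t)+f_t\big)-\sum_k\ln M_{k,1}\le\Psi_n(\underline\nu_n)\le n\,c(v)-\sum_k\ln(v_k-\nu_k).\qquad∎$$

## E Proof of Theorem 6

### E.1 The upper bound

The set $D(b)$ is nonempty, bounded and convex. The function $G_t(\cdot,\cdot;b)$ is concave and tends to $-\infty$ at the excluded boundary. So its maximum $\Phi_t(b)$ is attained. The budget (1) holds because $\sum_kz_{k,t}\le1$. In this section, $f_t$ counts only the served arms that fail.

**Lemma 3.** $\Phi_t(\underline\nu_t)\le\Phi_t(\underline\nu_{t-1})-f_t$.

*Proof.* Write $b=\underline\nu_{t-1}$, $b'=\underline\nu_t$ and $(y,z)=(y_t,z_t)$. Take any $(y',z')\in D(b')\subseteq D(b)$, and put
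$$r_k=\frac{y'_k}{y_k},\qquad w_k=\frac{z'_k-y'_kb_k}{z_k-y_kb_k},\qquad w'_k=\frac{z'_k-y'_kb'_k}{z_k-y_kb_k}.$$
First-order optimality of $(y,z)$ states that
$$t\sum_k(y'_k-y_k)+\sum_k\big[(e-1)(w_k-1)+r_k-1\big]\le0 .$$
Therefore
$$G_t(y',z';b')-\Phi_t(b)\le\sum_k\big[(e-1)(\ln w'_k-w_k+1)+\ln r_k-r_k+1\big].$$
If $b'_k=b_k$, then $w'_k=w_k$ and the $k$th term is at most $0$. Otherwise $b'_k=z_k/y_k$, so $w'_k=w_k-r_k$. Using $\ln w'_k\le w'_k-1$, the $k$th term is then at most
$$-(e-1)r_k+\ln r_k-r_k+1=\ln(er_k)-er_k\le-1 .\qquad∎$$

Evaluating $G_{t-1}$ at $(y_t,z_t)$ shows that $\Phi_t(\underline\nu_{t-1})\le\Phi_{t-1}(\underline\nu_{t-1})+\sum_ky_{k,t}$. Also $\Phi_0(0)=-(e-1)K\ln K$. Together with Lemma 3, this gives
$$\sum_{t=1}^n\Big(\sum_ky_{k,t}-f_t\Big)\ge\Phi_n(\underline\nu_n)+(e-1)K\ln K. \tag{6}$$
The expectation of the left side is the expected number of successes among served arms.

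To bound $\Phi_n(\underline\nu_n)$, let $y^*$ attain $\mathrm{OPT}(\nu)$, and take
$$y_k=\Big(1-\frac1n\Big)y^*_k+\frac1{n(1+2K\nu_k)},\qquad z_k=\Big(1-\frac1n\Big)y^*_k\nu_k+\frac1{nK}.$$
Then $0<y_k\le1$ and $\sum_kz_k\le1$. Moreover, $z_k-y_k\underline\nu_{k,n}\ge z_k-y_k\nu_k\ge1/(2nK)$. Hence
$$\Phi_n(\underline\nu_n)\ge(n-1)\mathrm{OPT}(\nu)-(e-1)K\ln(2nK)-\sum_k\ln\big(n(1+2K\nu_k)\big).$$
Substitute this into (6). The upper bound follows from $\mathrm{OPT}(\nu)\le K$ and $1+(e-1)\ln2<3$.

### E.2 The lower bound

Draw $K-1$ arms independently from Theorem 2 with $\lambda=1/K$. Let arm $K$ be linear with $\nu_K=1$. Then $\mathrm{OPT}(\nu)=K-\sum_{k<K}\nu_k$. By (1),
$$\mathbb EX_{K,t}\le\mathbb EM_{K,t}\le1-\sum_{k<K}\mathbb EM_{k,t},$$
and so
$$\mathbb ER^{(n)}\ge\sum_{k<K}\mathbb E\sum_{t=1}^n\big(1-X_{k,t}+M_{k,t}-\nu_k\big).$$
From the viewpoint of arm $k$, the learner and the other arms together form a randomized single-arm algorithm, whose coins are independent of the bits of arm $k$. By Theorem 2, each of the $K-1$ terms is at least $\ln(n/K)-5$. Some choice of arms has expected regret at least this average. ∎
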